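# Order-Optimal Conservativeness of Adaptive Control Barrier Functions Under Limited Memory and Energy-Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how the conservativeness of an adaptive control-barrier-function (CBF) constraint depends on the memory of its parameter estimator. We consider deterministic estimators with $N$ real states and continuous updates, which must report a set containing the $p$ unknown parameters whether or not the data are exciting. The $n$-dimensional samples are grouped into windows of length at least $2\lceil p/n\rceil$, and the disturbance has energy at most $\varepsilon^2$ per window. Under persistency of excitation of level $\alpha$, the smallest worst-case radius that can be reported after $W$ windows is

$$\frac{\varepsilon}{\sqrt\alpha}\max\Big\{1,\ \frac{p}{\sqrt{N+p\ln 2W}}\Big\},$$

up to universal constants and truncation at the prior radius. This holds if $N\ge3p+4$ and $W$ exceeds a polynomial transient. In contrast, $p$ states suffice to make the actual estimation error of order $\varepsilon/\sqrt\alpha$. Thus, certifying that accuracy takes quadratic memory or exponential time. Without a disturbance, $3p+4$ states suffice for vanishing conservativeness.

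## I. Introduction

Control barrier functions (CBFs) turn a state constraint into an inequality on the control [1]. If the model has unknown parameters, then this inequality needs a margin, and adaptive CBF methods reduce the margin as data arrive [2]–[7]. The margin is set by the estimation error that the controller can *certify*, which may be much larger than the actual error.

Gutierrez and Hoagg [8] pair a regularized least-squares estimate $\theta_k$ of the parameter $\theta_*\in\mathbb R^p$ with a computable, nonincreasing bound $\nu_k\ge\|\theta_k-\theta_*\|$. The bound holds for every regressor sequence, so safety does not depend on excitation. Excitation is used only to make $\nu_k$ small.

Their bound decreases through two mechanisms. The first uses the change in $\|\theta_k-\theta_*\|^2$, which they show is computable. By itself, this leaves $\nu_k^2-\|\theta_k-\theta_*\|^2$ constant. The second requires the stored regressors to have rank $p$, and hence stores on the order of $p^2$ numbers. With a shorter store, $\nu_k$ stalls even when $\theta_k$ converges exponentially. Dorsey, Garg, and Goel [7] observe the same stall in continuous time and remove it by accumulating a $p\times p$ matrix. The estimate itself needs only $p$ states, which raises the question of how much memory the *bound* needs.

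Existing memory lower bounds concern the estimate. Raz [9] shows that learning parities takes quadratic memory or exponentially many samples. For well-conditioned regression over the reals, gradient methods rule out such a gap. The results there give quadratic memory for fitting $p$ equations in one pass [10], and a sample count that grows at most logarithmically with the required precision [11], [12]. Exponentially long experiments do occur in worst-case $\ell_1$ identification [13], but they are needed even with unlimited memory.

This article shows that an exponential gap appears in well-conditioned real regression once the error must be certified. We work with deterministic estimators and with disturbances of bounded energy per window (cf. [14]). There are two results.

First, we construct an error bound that is nonincreasing and valid without excitation, and that uses as few as $3p+4$ states. If there is no disturbance and the gains are tuned to the excitation level, then the bound vanishes exponentially.

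Second, we show that this construction is optimal up to a universal constant, for every larger memory size and every horizon beyond a polynomial transient. The lower bound requires windows of at least twice the shortest length that permits excitation. It covers all estimators with continuous updates or finitely many bits, and uncertainty sets of any shape. For example, with $O(p)$ states and a horizon polynomial in $p$, the certified radius can be forced to exceed the full-memory radius by a factor of order $\sqrt{p/\ln p}$.

The constants are not optimized, so the results describe scaling for large $p$. If only an amplitude bound on the disturbance is used, then the two bounds match only for windows of bounded length (see Remark 1).

## II. Notation

Let $\|\cdot\|$ denote the Euclidean norm and its induced matrix norm, and let $\|\cdot\|_{\rm F}$ denote the Frobenius norm. We write $a_+\triangleq\max\{a,0\}$ and $\mathbb N\triangleq\{0,1,\ldots\}$. The closed ball with center $c$ and radius $\rho$ is $\mathcal B(c,\rho)$. The infimum of the radii of balls that contain a set $S$ is $\operatorname{rad}S$. The uniform probability measure on the unit sphere of $\mathbb R^p$ is $\mu$. Lie derivatives are written $L_f\psi_0(x)\triangleq\psi_0'(x)f(x)$.

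## III. Problem Formulation

We study the plant of [8] with an additive disturbance,

$$\dot x(t)=f(x(t))+\phi(x(t))\theta_*+g(x(t))u(t)+w(t),\tag{1}$$

where $x(t)\in\mathbb R^n$ is measured; $f$, $\phi$, and $g$ are known and locally Lipschitz; $w$ is piecewise continuous; and $\theta_*\in\mathbb R^p$ is unknown, with $p\ge4$. Let $t_k\triangleq kt_{\rm s}$, where $t_{\rm s}>0$, and define

$$\Phi_k\triangleq\int_{t_k}^{t_{k+1}}\phi(x)\,{\rm d}t,\qquad w_k\triangleq\int_{t_k}^{t_{k+1}}w\,{\rm d}t,$$

$$y_k\triangleq x(t_{k+1})-x(t_k)-\int_{t_k}^{t_{k+1}}\big(f(x)+g(x)u\big)\,{\rm d}t.$$

Integrating (1) gives

$$y_k=\Phi_k\theta_*+w_k.\tag{2}$$

Let $T$ be a positive integer. For $j\in\mathbb N$, the $j$th *window* is $\mathcal I_j\triangleq\{jT,\ldots,jT+T-1\}$.

**Assumption 1.** There are known constants $\nu_0>0$ and $\varepsilon\ge0$ such that $\|\theta_*\|\le\nu_0$ and, for all $j\in\mathbb N$, $\sum_{k\in\mathcal I_j}\|w_k\|^2\le\varepsilon^2$.

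Let $0<\alpha\le\beta$. The regressors are *persistently exciting* if, for all $j\in\mathbb N$,

$$\alpha I_p\preceq\sum_{k\in\mathcal I_j}\Phi_k^{\rm T}\Phi_k\preceq\beta I_p.\tag{3}$$

As in [8], excitation is a hypothesis for performance only.

**Definition 1.** An *estimator* is a recursion

$$s_{k+1}=F_k(s_k,\Phi_k,y_k),\qquad\Theta_k=H_k(s_k)\subseteq\mathbb R^p,$$

with a fixed initial state. It has *order $N$* if $s_k\in\mathbb R^N$ and each $F_k$ is continuous. It has *$N$ bits* if $s_k\in\{0,1\}^N$, in which case $F_k$ is arbitrary. It is *valid* if $\theta_*\in\Theta_k$ for all $k$, all regressor sequences, and all $\theta_*$ and $\{w_k\}$ that satisfy Assumption 1.

The maps $H_k$ are unrestricted. Only the data-dependent memory carried between samples is counted, so clocks and precomputed schedules are free. Some regularity of $F_k$ is necessary, since one real number could otherwise encode all of the data.

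The objective is to determine

$$\mathcal R(N,W)\triangleq\inf\ \sup\ \operatorname{rad}\Theta_{WT}.$$

The infimum is over valid estimators of order $N$, which may be tuned to $\alpha$, $\beta$, and $W$. The supremum is over data that satisfy (2), (3), and Assumption 1. The answer is expressed through

$$\Gamma\triangleq\max\Big\{1,\ \frac{p}{\sqrt{N+p\ln2W}}\Big\}.\tag{4}$$

## IV. Parameter Estimation

This section constructs a valid estimator that alternates between improving an estimate and testing it in a few directions at a time. Assumption 1 holds throughout.

Let $\sigma>0$ and $P_k\triangleq(\sigma I_p+\Phi_k^{\rm T}\Phi_k)^{-1}$. The estimator of [8] with no stored regressors is

$$\hat\theta_{k+1}=P_k(\Phi_k^{\rm T}y_k+\sigma\hat\theta_k),\qquad\hat\theta_0=0.\tag{5}$$

The matrix $P_k$ depends only on the current sample and is not stored. We group the windows into consecutive *stages* of $\ell$ windows each, and define $\eta\triangleq\varepsilon\sqrt{\ell/(2\sigma)}$. The performance statements use the tuning

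$$\sigma\ge\sqrt p\,\beta,\qquad\ell\ge3\sigma/\alpha.\tag{6}$$

The first lemma is a quantitative form of the classical convergence argument under excitation (e.g., [15]).

**Lemma 1.** Let $z_{k+1}=\sigma P_kz_k$, where $z_k\in\mathbb R^p$.

*(a)* For all $k$, $\|z_k\|^2-\|z_{k+1}\|^2\ge\frac2\sigma\|\Phi_kz_{k+1}\|^2$.

*(b)* If (3) and (6) hold, then each stage reduces $\|z_k\|$ by at least a factor of 2.

*(c)* If (3) and (6) hold, then $\|\hat\theta_k-\theta_*\|\le2^{-i}\nu_0+2\eta$ after (5) has been run for $i$ stages. These stages need not be consecutive.

*Proof.* The recursion is equivalent to

$$\sigma(z_k-z_{k+1})=\Phi_k^{\rm T}\Phi_kz_{k+1}.\tag{7}$$

Combining (7) with $\|z_k\|^2-\|z_{k+1}\|^2\ge2z_{k+1}^{\rm T}(z_k-z_{k+1})$ gives *(a)*.

To prove *(b)*, let $z\triangleq z_{jT}$ and $D\triangleq\sum_{k\in\mathcal I_j}\|\Phi_kz_{k+1}\|^2$. By (3), the stacked regressors of a window have norm at most $\sqrt\beta$. Summing (7) therefore gives $\|z-z_{k+1}\|\le\sqrt{\beta D}/\sigma$ for all $k\in\mathcal I_j$. Taking traces in (3) gives $\sum_{k\in\mathcal I_j}\|\Phi_k\|^2\le p\beta$. Hence,

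$$\sqrt\alpha\,\|z\|\le\Big(\sum_{k\in\mathcal I_j}\|\Phi_kz\|^2\Big)^{1/2}\le\sqrt D+\frac{\sqrt p\,\beta}{\sigma}\sqrt D\le2\sqrt D.$$

By *(a)*, each window multiplies $\|z_k\|^2$ by at most $1-\alpha/(2\sigma)$. Thus, each stage multiplies it by at most $e^{-3/2}<1/4$.

To prove *(c)*, note that $\tilde\theta_k\triangleq\hat\theta_k-\theta_*$ satisfies $\tilde\theta_{k+1}=\sigma P_k\tilde\theta_k+P_k\Phi_k^{\rm T}w_k$. As in *(a)*, every solution of this recursion satisfies

$$\|\tilde\theta_{k+1}\|^2-\|\tilde\theta_k\|^2\le\frac2\sigma\big(w_k^{\rm T}\Phi_k\tilde\theta_{k+1}-\|\Phi_k\tilde\theta_{k+1}\|^2\big)\le\frac{\|w_k\|^2}{2\sigma}.\tag{8}$$

Thus, the solution that starts a stage at zero ends it with norm at most $\eta$. By linearity and *(b)*, a stage takes an error of norm $a$ to an error of norm at most $a/2+\eta$. Iterating gives *(c)*. ∎

The bound in *(c)* cannot be reported by a valid estimator, because it presupposes (3). To obtain a bound from the data alone, we use matrices $E_1,\ldots,E_M\in\mathbb R^{p\times r}$ with $\|E_i\|\le1$ and a constant $\kappa\ge1$ such that, for all $v\in\mathbb R^p$,

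$$\|v\|\le\kappa\max_i\|E_i^{\rm T}v\|.\tag{9}$$

**Example 1.** Let $m\in\{1,\ldots,p\}$, and split the coordinates into $\lceil p/m\rceil$ blocks of size at most $m$. Some block carries at least a fraction $1/\lceil p/m\rceil$ of $\|v\|^2$. This gives two families that satisfy (9).

*(a)* Let the columns of $E_i$ be the coordinate vectors of block $i$, padded with zero columns. Then $r=m$, $M\le p$, and $\kappa=\sqrt{\lceil p/m\rceil}$.

*(b)* Let the $E_i$ run through a $\frac12$-net of the unit sphere of each block, with at most $5^m$ points per net. Then $r=1$, $M\le5^mp$, and $\kappa=2\sqrt{\lceil p/m\rceil}$.

Family *(a)* spends memory, whereas family *(b)* spends time. Blockwise nets are familiar from the approximation of Euclidean diameters [16]. △

Let $h\triangleq\lceil\log_2(2\kappa)\rceil$. A *test* of a fixed vector $c\in\mathbb R^p$ with the matrix $E_i$ lasts $h$ stages. It starts from $Z=E_i$, $b=0\in\mathbb R^r$, and $\chi=0$. At the start of each stage, $\eta\|Z\|$ is added to $\chi$. At each sample,

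$$Z_{k+1}=\sigma P_kZ_k,\qquad b_{k+1}=b_k+\sigma^{-1}Z_{k+1}^{\rm T}\Phi_k^{\rm T}(y_k-\Phi_kc).\tag{10}$$

Like the Lyapunov difference in [8], $b$ records computable changes in a quantity that cannot itself be computed. It can also be viewed as a dual-weighted residual [17]. The following estimate requires no excitation.

**Lemma 2.** Let $e\triangleq\theta_*-c$. At the end of a test, $\|(E_i-Z)^{\rm T}e-b\|\le\chi$.

*Proof.* Since $y_k-\Phi_kc=\Phi_ke+w_k$, (7) and (10) give

$$b_{k+1}-b_k=(Z_k-Z_{k+1})^{\rm T}e+\sigma^{-1}Z_{k+1}^{\rm T}\Phi_k^{\rm T}w_k.$$

The first term telescopes to $(E_i-Z)^{\rm T}e$. For the second, let $a\in\mathbb R^r$ be a unit vector, and sum over a stage that starts at $k_0$. The Cauchy–Schwarz inequality and Lemma 1*(a)* yield

$$\frac1\sigma\Big|\sum_k(\Phi_kZ_{k+1}a)^{\rm T}w_k\Big|\le\frac1\sigma\sqrt{\frac\sigma2}\,\|Z_{k_0}a\|\,\varepsilon\sqrt\ell\le\eta\|Z_{k_0}\|.$$

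These bounds add up to $\chi$ over the $h$ stages. ∎

The estimator reports $\Theta_k=\mathcal B(\theta_k,\nu_k)$, starting from $\mathcal B(0,\nu_0)$. Let $h_0$ be a positive integer. The estimator repeats the following *cycle*, during which the reported pair $(\theta,\nu)$ is held constant.

1. Run (5) for $h_0$ stages. Hold $\hat\theta$ at its final value $c$ until the next cycle.

2. Test $c$ with $E_1,\ldots,E_M$ in turn. At the end of test $i$, compute
$$\rho_i\triangleq2\kappa(\|b\|+\chi)+(2\kappa\|Z\|-1)_+(\|c-\theta\|+\nu),\tag{11}$$
and retain only the running maximum $\rho$ of the $\rho_i$ in this cycle.

3. Replace $\theta$ by its projection onto $\mathcal B(c,\rho)$, and replace $\nu$ by $\min\{\nu,2\rho\}$.

**Theorem 1.** The estimator above has the following properties:

*(a)* It has order $N_r\triangleq(r+2)p+r+3$.

*(b)* It is valid, and both $\nu_k$ and $\|\theta_k-\theta_*\|$ are nonincreasing.

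*(c)* If (3) and (6) hold, then after $i\ge1$ cycles,

$$\nu_k\le\kappa\big(6\cdot2^{-ih_0}\nu_0+28\eta\big).$$

*Proof.* To prove *(a)*, count the states $\hat\theta$, $\theta$, $Z$, $b$, $\chi$, $\rho$, and $\nu$. All resets occur at predetermined times. Each update is continuous in the state and the sample, where the projection is extended to $\rho<0$ by using $\rho_+$.

To prove *(b)*, assume that $\|\theta-\theta_*\|\le\nu$ at the start of a cycle, and let $e\triangleq\theta_*-c$. By (9) and Lemma 2, some test $i$ ends with

$$\|e\|\le\kappa(\|b\|+\chi+\|Z\|\|e\|).$$

Doubling this inequality and subtracting $\|e\|$ gives

$$\|e\|\le2\kappa(\|b\|+\chi)+(2\kappa\|Z\|-1)\|e\|.$$

Since $\|e\|\le\|c-\theta\|+\nu$, it follows that $\|e\|\le\rho_i\le\rho$. Thus, $\theta_*\in\mathcal B(c,\rho)$. Projection onto this ball does not increase the distance to $\theta_*$, and it leaves that distance at most $2\rho$. Induction on the cycles gives *(b)*.

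To prove *(c)*, note from Lemma 1*(b)* that every test ends with $\|Z\|\le2^{-h}\le1/(2\kappa)$ and $\chi\le2\eta$. Hence, the second term of (11) is zero, and Lemma 2 gives $\|b\|\le\frac32\|e\|+2\eta$. In cycle $i$, Lemma 1*(c)* gives $\|e\|\le2^{-ih_0}\nu_0+2\eta$. Therefore, $2\rho\le4\kappa\big(\frac32\,2^{-ih_0}\nu_0+7\eta\big)$, as required. ∎

In particular, let $\varepsilon=0$ and use Example 1*(a)* with $m=1$. Under (3) and (6), $\nu_k\to0$ exponentially with $3p+4$ states, and no regressor is stored.

## V. Lower Bound on the Certified Radius

This section shows that no estimator improves on Theorem 1 by more than a constant factor beyond the transient.

We split each window into two parts and find a large family of exciting windows that produce the same estimator states at the split and at the end. The first part of one member can then be joined to the second part of another without changing the final state. This is the rectangle argument of communication complexity [18]; see [19] for real-valued messages. The main step is to show that, for most directions $v$, some joined window barely excites $v$.

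Let $\mathbb S$ be the Euclidean space of symmetric $p\times p$ matrices with the Frobenius norm. Let $\gamma$ be its standard Gaussian measure. Expectations below are over $G\sim\gamma$. We use three published results.

**Fact 1** (Gromov's waist inequality [20]; see [21, Theorem 1.1])**.** Let $J:\mathbb S\to\mathbb R^l$ be continuous, where $1\le l\le\dim\mathbb S$. Then $J$ has a fiber $\mathcal F$ such that, for all $t>0$,

$$\mathbb P\big(\operatorname{dist}(G,\mathcal F)\le t\big)\ge\mathbb P(\|X\|\le t),$$

where $X$ is standard Gaussian in $\mathbb R^l$.

It follows that $\mathbb E\operatorname{dist}(G,\mathcal F)^2\le l$. If $l>\dim\mathbb S$, then the fiber through the origin satisfies the same bound.

**Fact 2** (Talagrand's transportation inequality [22], applied to $\gamma$ conditioned on $\mathcal F$)**.** If $\mathcal F\subseteq\mathbb S$ is closed and $\gamma(\mathcal F)>0$, then $\mathbb E\operatorname{dist}(G,\mathcal F)^2\le2\ln(1/\gamma(\mathcal F))$.

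**Fact 3** (concentration on the sphere [23, Chapter 2])**.** If $p\ge4$ and $d$ is $K$-Lipschitz on the unit sphere of $\mathbb R^p$, then, for all $t>0$,

$$\mu\Big\{d>\int d\,{\rm d}\mu+t\Big\}\le e^{-pt^2/(4K^2)}.$$

Let $\lambda_0\triangleq\sqrt{(p+1)/6}$ and $\omega(\lambda)\triangleq\frac\pi4\big(1+\operatorname{sat}(\lambda/\lambda_0)\big)$, where $\operatorname{sat}$ clips its argument to $[-1,1]$. Applying these functions to eigenvalues, define

$$A(G)\triangleq\sin\omega(G),\qquad B(G)\triangleq\cos\omega(G).$$

For every $G\in\mathbb S$,

$$A(G)^2+B(G)^2=I_p.\tag{12}$$

Moreover, $A(G)$ annihilates the eigenvectors of $G$ with eigenvalue at most $-\lambda_0$, and $B(G)$ annihilates those with eigenvalue at least $\lambda_0$. The next lemma shows that these matrices vary slowly and have large kernels on average.

**Lemma 3.**

*(a)* For all $G,G'\in\mathbb S$,

$$\|A(G)-A(G')\|_{\rm F}^2+\|B(G)-B(G')\|_{\rm F}^2\le\frac{3\pi^2}{8p}\|G-G'\|_{\rm F}^2.$$

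*(b)* The expected number of eigenvalues of $G$ in $[\lambda_0,\infty)$ is at least $2p/27$. The same holds for $(-\infty,-\lambda_0]$.

*Proof.* To prove *(a)*, let $(\lambda_i,\xi_i)$ and $(\lambda_j',\xi_j')$ be orthonormal eigenpairs of $G$ and $G'$. For every real function $\varphi$,

$$\|\varphi(G)-\varphi(G')\|_{\rm F}^2=\sum_{i,j}\big(\varphi(\lambda_i)-\varphi(\lambda_j')\big)^2(\xi_i^{\rm T}\xi_j')^2.$$

The curve $\lambda\mapsto(\sin\omega(\lambda),\cos\omega(\lambda))$ has squared Lipschitz constant $\pi^2/(16\lambda_0^2)\le3\pi^2/(8p)$. Applying the identity to $\sin\omega$, to $\cos\omega$, and to $\varphi(\lambda)=\lambda$ gives *(a)*.

To prove *(b)*, note that $\mathbb EG^2=\frac{p+1}2I_p$. Let $G'$ be an independent copy of $G$. Since $\operatorname{tr}\big((GG')^2\big)\le\|GG'\|_{\rm F}^2=\operatorname{tr}(G^2G'^2)$, Wick's formula gives

$$\mathbb E\operatorname{tr}G^4=2\,\mathbb E\operatorname{tr}(G^2G'^2)+\mathbb E\operatorname{tr}\big((GG')^2\big)\le3p\Big(\frac{p+1}2\Big)^2.$$

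Thus, a uniformly chosen eigenvalue $\lambda$ of $G$ satisfies $\mathbb E\lambda^2=3\lambda_0^2$ and $\mathbb E\lambda^4\le3(\mathbb E\lambda^2)^2$. The Paley–Zygmund inequality yields $\mathbb P(\lambda^2\ge\lambda_0^2)\ge(2/3)^2/3=4/27$. Since $G$ and $-G$ have the same law, *(b)* follows. ∎

For a nonempty set $\mathcal F\subseteq\mathbb S$, define

$$d_A(v)\triangleq\inf_{G'\in\mathcal F}\|A(G')v\|,\qquad d_B(v)\triangleq\inf_{G''\in\mathcal F}\|B(G'')v\|,$$

and let $d_{\mathcal F}\triangleq(d_A^2+d_B^2)^{1/2}$. By (12), $d_A$ and $d_B$ are 1-Lipschitz, so $d_{\mathcal F}$ is $\sqrt2$-Lipschitz. Taking $G'=G''$ shows that $d_{\mathcal F}\le1$ on the unit sphere. Choosing $G'$ and $G''$ separately gives much more.

**Lemma 4.** $\displaystyle\int d_{\mathcal F}^2\,{\rm d}\mu\le\frac{50}{p^2}\,\mathbb E\operatorname{dist}(G,\mathcal F)^2$.

*Proof.* By orthogonal invariance, we may write $G=\sum_i\lambda_i\xi_i\xi_i^{\rm T}$, where $(\xi_i)$ is a Haar-distributed orthonormal basis independent of $(\lambda_i)$.

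Let $G'\in\mathcal F$. If $\lambda_i\le-\lambda_0$, then $A(G)\xi_i=0$, and thus $d_A(\xi_i)\le\|(A(G')-A(G))\xi_i\|$. The analogous bound holds for $d_B$ if $\lambda_i\ge\lambda_0$. Summing the squares, applying Lemma 3*(a)*, and taking the infimum over $G'$ gives

$$\sum_{\lambda_i\le-\lambda_0}d_A(\xi_i)^2+\sum_{\lambda_i\ge\lambda_0}d_B(\xi_i)^2\le\frac{3\pi^2}{8p}\operatorname{dist}(G,\mathcal F)^2.$$

Each $\xi_i$ has law $\mu$ and is independent of the eigenvalues. By Lemma 3*(b)*, the left side therefore has expectation at least $\frac{2p}{27}\int d_{\mathcal F}^2\,{\rm d}\mu$. The result follows from $81\pi^2/16<50$. ∎

We can now state the lower bound. It occurs on data that are perfectly conditioned and contain no disturbance.

**Theorem 2.** Let $N$ and $W$ be positive integers, and assume that $T\ge2\lceil p/n\rceil$. Consider a valid estimator that has order $N$ or has $N$ bits, and define

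$$R\triangleq\min\Big\{\nu_0,\ \frac{\Gamma\varepsilon}{13\sqrt\alpha}\Big\}.$$

Then there exist regressors $\{\Phi_k\}$ and a set $V$ of unit vectors such that:

*(a)* For all $j\in\mathbb N$, $\sum_{k\in\mathcal I_j}\Phi_k^{\rm T}\Phi_k=\alpha I_p$.

*(b)* $\mu(V)\ge1-1/(4W)$.

*(c)* In the run with these regressors, $\theta_*=0$, and $w_k\equiv0$, we have $\zeta v\in\Theta_{jT}$ for all $j\le W$, $v\in V$, and $|\zeta|\le R$.

*Proof.* Let $q\triangleq\lceil p/n\rceil$. For $G',G''\in\mathbb S$, let $\mathcal D(G',G'')$ be the following window of data:

- The first $q$ regressors, when stacked, form $\sqrt\alpha A(G')$ padded with zero rows.
- The next $q$ regressors form $\sqrt\alpha B(G'')$ in the same way.
- The remaining regressors and all outputs are zero.

We construct the run window by window. Given $s_{jT}$, let $J_j(G)$ be the pair of estimator states reached after $q$ samples and after $T$ samples of $\mathcal D(G,G)$. We claim that $J_j$ has a nonempty fiber $\mathcal F_j$ with

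$$\mathbb E\operatorname{dist}(G,\mathcal F_j)^2\le3N.\tag{13}$$

If the estimator has order $N$, then $J_j:\mathbb S\to\mathbb R^{2N}$ is continuous, and (13) follows from Fact 1. If it has $N$ bits, then $J_j$ has at most $4^N$ fibers. The closure of one of them has measure at least $4^{-N}$, and Fact 2 gives (13) because $2\ln4<3$.

Choose any $G_j\in\mathcal F_j$, and use $\mathcal D(G_j,G_j)$ in window $j$. This determines $s_{(j+1)T}$, and (12) gives *(a)*.

To prove *(b)*, define

$$V\triangleq\{v:\|v\|=1\text{ and }d_{\mathcal F_j}(v)<13/\Gamma\text{ for all }j<W\}.$$

If $\Gamma=1$, then $V$ is the whole sphere because $d_{\mathcal F_j}\le1$. Assume that $\Gamma>1$. Lemma 4 and (13) give $\int d_{\mathcal F_j}\,{\rm d}\mu\le\sqrt{150N}/p$. Apply Fact 3 with $K=\sqrt2$ and $t=4\sqrt{\ln(2W)/p}$. Outside a set of measure at most $(2W)^{-2}$,

$$d_{\mathcal F_j}(v)\le\frac{\sqrt{150N}+4\sqrt{p\ln2W}}p\le\frac{\sqrt{166}\sqrt{N+p\ln2W}}p<\frac{13}\Gamma.$$

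A union bound over the $W$ windows gives *(b)*.

To prove *(c)*, fix $v\in V$ and $|\zeta|\le R$. For each $j<W$, choose $G_j',G_j''\in\mathcal F_j$ such that

$$\|A(G_j')v\|^2+\|B(G_j'')v\|^2\le169/\Gamma^2.\tag{14}$$

Consider a second run that uses $\mathcal D(G_j',G_j'')$ in each window $j<W$ and zero data afterward.

Suppose that the second run enters window $j$ in the state $s_{jT}$. Its first $q$ samples are those of $\mathcal D(G_j',G_j')$, so it reaches the intermediate state shared by all members of $\mathcal F_j$. Its remaining samples are those of $\mathcal D(G_j'',G_j'')$, which take that intermediate state to $s_{(j+1)T}$. By induction, the two runs report the same set $\Theta_{jT}$ for all $j\le W$.

Finally, let $\Phi_k'$ denote the regressors of the second run. Its outputs are zero, so it satisfies (2) with the parameter $\zeta v$ and the disturbance $w_k'\triangleq-\zeta\Phi_k'v$. We have $\|\zeta v\|\le\nu_0$, and (14) gives

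$$\sum_{k\in\mathcal I_j}\|w_k'\|^2\le169\,\alpha R^2/\Gamma^2\le\varepsilon^2.$$

Thus, the second run satisfies Assumption 1, and validity forces $\zeta v\in\Theta_{jT}$. ∎

The main result combines Theorems 1 and 2. For $\varepsilon>0$, set

$$\sigma=\sqrt p\,\beta,\qquad\ell=\Big\lceil\frac{3\sqrt p\,\beta}\alpha\Big\rceil,\qquad h_0=\Big\lceil\log_2\Big(2+\frac{\nu_0\sqrt\alpha}\varepsilon\Big)\Big\rceil.\tag{15}$$

**Theorem 3.** Assume that $\varepsilon>0$, $T\ge2\lceil p/n\rceil$, $N\ge3p+4$, and $W\ge\ell^2(h_0+p^2)^2$. Then

$$\min\Big\{\nu_0,\ \frac{\Gamma\varepsilon}{13\sqrt\alpha}\Big\}\le\mathcal R(N,W)\le\min\Big\{\nu_0,\ \frac{500\,\Gamma\varepsilon}{\sqrt\alpha}\Big\}.$$

*Proof.* In Theorem 2, $\Theta_{WT}$ contains both $Rv$ and $-Rv$ for some unit vector $v$. This gives the lower bound.

For the upper bound, let $m_1$ be the largest $r\le p$ with $N_r\le N$, and let $m_2\triangleq\min\{p,\lfloor\frac12\log_5W\rfloor\}$. Both are at least 1. Let $m\triangleq\max\{m_1,m_2\}$. Use the estimator of Section IV with the tuning (15), taking Example 1*(a)* if $m=m_1$ and Example 1*(b)* otherwise.

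In both cases, the order is at most $N$, $M\le p\sqrt W$, and $\kappa\le2\sqrt{\lceil p/m\rceil}$. In particular, $h\le\lceil\log_2(4\sqrt p)\rceil\le p$. The number of windows in one cycle is therefore

$$\ell(h_0+Mh)\le\ell(h_0+p^2)\sqrt W\le W.$$

Since $\ell\le4\sigma/\alpha$, we have $\eta\le\sqrt2\,\varepsilon/\sqrt\alpha$. Also, $2^{-h_0}\nu_0\le\varepsilon/\sqrt\alpha$. Theorem 1 then gives

$$\nu_{WT}\le\min\{\nu_0,\ 46\kappa\varepsilon/\sqrt\alpha\}.$$

If $m=p$, then $\kappa\le2\le2\Gamma$. If $m<p$, then the definitions of $m_1$ and $m_2$ imply

$$N<N_{m_1+1}\le6mp,\qquad\ln2W<\ln2+2(m_2+1)\ln5\le8m.$$

Hence, $\Gamma^2\ge p/(14m)$ and $\kappa^2\le8p/m\le112\,\Gamma^2$. Since $46\sqrt{112}<500$, the upper bound follows. ∎

For comparison, Lemma 1*(c)* shows that under (3) and (15), the $p$-state estimate (5) has error at most $4\varepsilon/\sqrt\alpha$ after $\ell h_0$ windows. By Theorem 2, a valid estimator can guarantee a radius $K\varepsilon/\sqrt\alpha<\nu_0$ only if

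$$N+p\ln2W\ge\frac{p^2}{169K^2}.$$

For fixed $K$, this requires $N=\Omega(p^2)$ or $W=e^{\Omega(p)}$. Thus, $\Gamma$ is the cost of making the error bound independent of the excitation hypothesis.

**Remark 1.** Suppose that the disturbance is instead described by $\|w_k\|\le\varepsilon_1$ for all $k$. Then Theorem 1 applies with $\varepsilon=\sqrt T\varepsilon_1$, and Theorem 2 applies with $\varepsilon=\varepsilon_1$. The bounds match up to constants if $T$ is bounded, for example if $n\ge p$ and $T=2$. We do not determine the optimal radius for amplitude bounds with long windows.

**Remark 2.** Condition (3) already forces $T\ge\lceil p/n\rceil$. Some further restriction on $T$ is needed in Theorem 2. If $T=1$, then a single exciting sample certifies the radius $\varepsilon/\sqrt\alpha$.

**Remark 3.** The deterministic guarantee is also essential. Run (5) for $i$ stages together with $z_{k+1}=\sigma P_kz_k$, where $z_0$ is standard Gaussian and independent of the data. Let $\Psi$ be the product of the matrices $\sigma P_k$. By (8), the final error is at most $\|\Psi\|\nu_0+\eta\sqrt i$. As in [24], $\|\Psi\|\le\|\Psi z_0\|/\delta_0$ with probability at least $1-\delta_0$, so the radius $\|\Psi z_0\|\nu_0/\delta_0+\eta\sqrt i$ is correct with that probability. Under (3) and (6), its expectation is at most $\eta(1+\sqrt i)$ for $i=\lceil\log_2(2+\sqrt p\,\nu_0/(\delta_0\eta))\rceil$. This procedure uses $2p$ states.

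## VI. Safe Control and Its Conservativeness

This section translates the preceding bounds into CBF margins. Let the safe set be $\{x:\psi_0(x)\ge0\}$, where $\psi_0'$ is locally Lipschitz. For brevity, we treat relative degree one.

**Assumption 2.** $L_g\psi_0(x)\ne0$ whenever $\psi_0(x)=0$. In addition, there is a known $\bar w$ such that $\|w(t)\|\le\bar w$ for all $t\ge0$.

Let $a_0>0$. For $S\subseteq\mathbb R^p$ and a slack variable $\delta$, define

$$\begin{aligned}\psi(x,S,u,\delta)\triangleq{}&L_f\psi_0(x)+L_g\psi_0(x)u+\inf_{\vartheta\in S}L_\phi\psi_0(x)\vartheta\\&-\bar w\|\psi_0'(x)\|+(a_0+\delta)\psi_0(x).\end{aligned}$$

If $S$ is a ball and $\bar w=0$, then $\psi\ge0$ is the constraint of [8]. Following [8], we measure conservativeness against the constraint with known parameter:

$$\Delta_k(x)\triangleq\psi(x,\{\theta_*\},u,\delta)-\psi(x,\Theta_k,u,\delta)=\sup_{\vartheta\in\Theta_k}L_\phi\psi_0(x)(\theta_*-\vartheta).$$

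Working with sets loses no generality. Any guaranteed lower bound on $L_\phi\psi_0(x)\theta_*$ computed from $x$ and $s_k$ defines a valid set, namely the parameters that satisfy the bound for all $x$.

Let the desired control $u_{\rm d}(t,x)$ be piecewise continuous in $t$ and locally Lipschitz in $x$. For bounded $\Theta_k$ and $t\in[t_k,t_{k+1})$, minimizing $\|u-u_{\rm d}\|^2+\delta^2$ subject to $\psi(x,\Theta_k,u,\delta)\ge0$ is a projection onto a half-space. As in [8], the solution is

$$u_*=u_{\rm d}+\lambda_*(L_g\psi_0)^{\rm T},\qquad\delta_*=\lambda_*\psi_0,\qquad\lambda_*=\frac{\big(-\psi(x,\Theta_k,u_{\rm d},0)\big)_+}{\|L_g\psi_0\|^2+\psi_0^2}.\tag{16}$$

**Theorem 4.** Let Assumptions 1 and 2 hold.

*(a)* Apply $u=u_*$ to (1), using the estimator of Section IV. If $\psi_0(x(0))\ge0$, then $\psi_0(x(t))\ge0$ on the maximal interval of existence, with or without excitation.

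*(b)* Under (3) and the hypotheses of Theorem 3, the estimator in its proof satisfies, for all $x$ and $k\ge WT$,

$$\Delta_k(x)\le\frac{1000\,\Gamma\varepsilon}{\sqrt\alpha}\|L_\phi\psi_0(x)\|.$$

*(c)* For every estimator covered by Theorem 2, the run constructed there satisfies

$$\Delta_{jT}(x)\ge R\,\|L_\phi\psi_0(x)\|$$

for all $j\le W$ and all $x$ such that $L_\phi\psi_0(x)^{\rm T}$ is a multiple of a vector in $V$.

*Proof.* To prove *(a)*, note that the denominator in (16) is positive by Assumption 2. Thus, $u_*$ is locally Lipschitz in $x$ on each sampling interval, and the closed loop has a unique maximal solution. Theorem 1*(b)* gives $\theta_*\in\Theta_k$, so

$$\frac{\rm d}{{\rm d}t}\psi_0(x(t))\ge-(a_0+\delta_*)\psi_0(x(t))$$

almost everywhere. Since $\delta_*$ is bounded on compact subintervals, an integrating factor gives *(a)*.

Statement *(b)* follows from $\Delta_k(x)\le2\nu_k\|L_\phi\psi_0(x)\|$ and the monotonicity of $\nu_k$. To prove *(c)*, take $\vartheta=\pm Rv$ in the definition of $\Delta_{jT}$. ∎

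## VII. Integrator with Configuration-Dependent Drift

Definition 1 requires validity for all regressor sequences. This example shows that the lower bound persists if validity is required only along the trajectories of one fixed plant. Consider

$$\dot x_1=u_1,\qquad\dot x_2=x_1^{\rm T}\theta_*+u_2+w,\qquad\psi_0(x)=x_2,$$

where $x_1\in\mathbb R^p$ is a configuration and $x_2\in\mathbb R$ is a clearance. Let $x_1(0)=0$, $t_{\rm s}=1$, $T=2p$, and $\bar w=2\varepsilon$. Assume that $\nu_0\ge\Gamma\varepsilon/(13\sqrt\alpha)$.

For any $a_k\in\mathbb R^p$, apply $u_1(t)=2\pi\sin(2\pi t)a_k$ and $u_2(t)=0$ on $[k,k+1)$. Then $x_1(t)=(1-\cos2\pi t)a_k$. The last row of $\Phi_k$ is $a_k^{\rm T}$, and the other rows are zero. Hence, the plant generates every window $\mathcal D(G',G'')$, one row per sample, and the proof of Theorem 2 applies with $q=p$.

The second run in that proof is produced by $\theta_*=\zeta v$ and $w(t)=-\zeta x_1(t)^{\rm T}v$. This disturbance satisfies $|w(t)|\le2\|w_k'\|\le\bar w$, so both runs obey Assumptions 1 and 2. The clearance $x_2$ is constant in both. If the reported sets are uniformly bounded and $x_2(0)$ is large enough, then (16) never modifies these commands, and both runs are closed-loop trajectories.

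Now evaluate the constraint held after $W$ windows at a boundary state $x=(\sqrt\alpha\,v,0)$, where $v\in V$. Since $L_\phi\psi_0(x)=x_1^{\rm T}$, the smallest admissible control $u_2$ is as follows.

| Information used | Smallest admissible $u_2$ |
|---|---|
| The true parameter | $2\varepsilon$ |
| All past samples | at most $3\varepsilon$ |
| Any valid estimator of order $N$ or with $N$ bits | at least $(2+\Gamma/13)\varepsilon$ |

The second row holds because the samples of one window confine the parameter to $\mathcal B(0,\varepsilon/\sqrt\alpha)$. If $N=O(p)$ and $W$ is polynomial in $p$, then the third row is $\Omega(\varepsilon\sqrt{p/\ln p})$, for all but a fraction $1/(4W)$ of the directions $v$. This comparison concerns the constraint at a given time, and it does not bound the control cost accumulated along a trajectory.
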